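# Order-optimal preference satisfaction for repeated conflict-free joint decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

Players who share indivisible resources may each wish to receive every resource with a prescribed frequency, while no two of them can hold the same one at once. Shinkawa et al. proved that a lottery satisfies two such players with zero loss whenever the popularity of every resource, meaning the sum of the preferences for it, is at most 1. Independent draws from this lottery, however, leave an expected loss of order $1/t$ after $t$ rounds. Here we consider $M$ players with fixed, known preferences over $N\ge M$ resources. If all popularities are at most 1, we prove that one deterministic conflict-free schedule has loss at most $CMN/t^2$ after every round $t$, where $C$ is an absolute constant. This order is optimal in the worst case. The schedule is also optimal up to a constant factor for each individual profile with at least $M\log^5(2M)$ fractional entries. For arbitrary popularities, the bound $CMN/t^2$ holds for the excess over the minimum loss. Finally, if all popularities are at most $1-\varepsilon$, every individual count can be kept within $8\log_2(1/\varepsilon)+84$ of its target forever, whatever $M$ and $N$ are. The logarithmic dependence on $\varepsilon$ is necessary.

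**Keywords:** joint decision-making · resource allocation · chairman assignment · discrepancy · electrical networks

## 1 Introduction

Radio channels, machines and duty shifts are allocated again and again, and in each round one of them can serve only one user. Users often want a mixture of these resources over time. The allocation must then avoid conflicts in every round and give each user the desired proportions.

Shinkawa et al. [1] modelled this situation by players with probabilistic preferences over a set of arms. They measured dissatisfaction by a squared Euclidean loss. For two players, they proved that a conflict-free lottery with zero loss exists exactly when no arm has popularity above 1, and they computed the minimum loss otherwise. They conjectured the same criterion for $M$ players. That conjecture follows from the Birkhoff–von Neumann theorem [3] after dummy players are added, and we make no claim to it. A sequel [2] studies sampling methods for the same model.

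A lottery gives the right proportions in expectation. What the players experience is the sequence of decisions made so far, and its loss can be much smaller if the sequence is planned. For one player, this is the chairman assignment problem, in which every count can be kept within 1 of its target [4]. Liu and Reis [5] recently extended this result to weighted rounds.

For several players, the problem appears in the scheduling of crossbar switches [6, 7, 8]. The approach of Chang, Chen and Huang [6] fixes a lottery and interleaves its outcomes evenly. In our setting it gives loss $O(M^3N^2/t^2)$. Ordering the outcomes by the recent Euclidean Steinitz–Bergström theorem [9] gives $O(M^2N/t^2)$, the best bound of this form that we know from the literature. Repeated halving along Euler partitions [10] has a better dependence on $M$, but its guarantee deteriorates with the time horizon.

Spare capacity should make the task easier. If players could sit out, one could round the preferences up to a few binary digits, schedule the resulting nested periods as in Giles and Hajek [11], and discard the surplus turns. In the model of [1], every player receives an arm in every round, so turns cannot be discarded.

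This study answers two questions for preferences that are fixed and known in advance. First, under the hypothesis of [1] and for any number of players, the loss can be kept at $O(MN/t^2)$ after all rounds simultaneously, and this order is optimal. Second, when the largest popularity is at most $1-\varepsilon$, the best possible bound on individual counts, uniformly in $M$ and $N$, has order $\log(2/\varepsilon)$.

## 2 Theory

### 2.1 Problem formulation

There are $M$ players and $N\ge M$ arms. Player $m$ has preference $X_{m,i}\ge0$ for arm $i$, with $\sum_iX_{m,i}=1$. The *popularity* of arm $i$ is $S_i=\sum_mX_{m,i}$. We write $F$ for the number of entries with $0<X_{m,i}<1$.

A *joint decision* gives each player one arm, with no arm given twice. The loss of a lottery over joint decisions is $\|Y-X\|^2$. Here $Y_{m,i}$ is the probability that player $m$ receives arm $i$, and $\|\cdot\|$ is the Euclidean norm of the entries. The minimum over lotteries is $L_{\min}$.

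**Definition 2.1.** A *schedule* is an infinite sequence of joint decisions. Let $W_{m,i}(t)$ count the rounds up to $t$ in which player $m$ receives arm $i$. The *loss after $t$ rounds* and the *lag* are

$$L_t=\left\|\frac{W(t)}t-X\right\|^2,\qquad \Delta=\sup_{t,m,i}|W_{m,i}(t)-tX_{m,i}|.$$

Thus $L_t$ is the loss of the uniform lottery over the first $t$ decisions. The letters $C,c$ denote positive absolute constants whose values may change. We use four known results.

- **(B)** An $n\times n$ doubly stochastic matrix is a convex combination of at most $n^2$ permutation matrices [3].
- **(T)** For every finite probability vector $p$, there is an infinite sequence of indices in its support such that, for all $i,t$, the number of occurrences of $i$ among the first $t$ terms is within 1 of $tp_i$ [4].
- **(R)** Given a real vector and two laminar families of sets of coordinates, there is an integer vector whose sum over each set of either family is the floor or ceiling of the original sum (see [12]). A family is laminar if any two members are nested or disjoint.
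- **(S)** For any $u_1,\dots,u_M\in[0,1)$ with $M\ge2$, there are $t\le M$ and $y\in[0,1]$ with $|\#\{s\le t:u_s<y\}-ty|\ge c\log M$ [13].

### 2.2 Theorem 1

#### 2.2.1 Statement

**Theorem 2.1.** *Suppose that $S_i\le1$ for all $i$. There is a schedule such that, for every $t\ge1$,*

$$L_t\le C\,\frac{F+M\log^5(2M)}{t^2}.\tag{2.1}$$

*In particular, $L_t\le CMN/t^2$. The schedule never gives a player an arm of zero preference, and it uses each arm of popularity 1 in every round.*

*Conversely, every schedule satisfies $\limsup_{t\to\infty}t^2L_t\ge F/(2\pi^2)$.*

Letting $t\to\infty$ recovers the zero-loss theorem of [1]. For $N\ge2$, the uniform profile has $F=MN$, so the order $MN/t^2$ cannot be improved. For every profile with $F\ge M\log^5(2M)$, the least possible value of $\sup_tt^2L_t$ has order $F$.

#### 2.2.2 Auxiliary lemmas

Let $n\ge2$. All graphs below are bipartite graphs on the same $n$ rows and $n$ columns, and we identify them with their edge sets. Edges are directed from rows to columns. A vector on a set of edges is a signed flow, extended by zero elsewhere. A *circulation* is a flow whose row and column sums all vanish.

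If the ends of an edge $e$ are connected in a graph $K$, the *resistance* $R(e;K)$ is the least squared norm of a unit flow between them in $K$. We use the standard facts on electrical networks found in [14].

Fix graphs $H'\subseteq H$ and put $E=H\setminus H'$. We call the connected components of $H'$ *parts*. Shrinking each part to a point gives the *contracted graph*, in which loops and parallel edges are retained.

A vector on edges outside $H'$ is *$H'$-balanced* if its inflow equals its outflow at every part. A loop counts towards both. The vector is *$H'$-thin* if it is also nonnegative and integral, with inflow at most 1 at every part. We omit $H'$ from these terms when it is clear.

For a balanced vector $z$ on $E$, define

$$h(z)=\min\{\|f\|:f\text{ is supported on }H',\ z+f\text{ is a circulation}\},\qquad Q(z)=\|z\|^2+h(z)^2.$$

The minimizing $f$ is linear in $z$, so $h$ and $\sqrt Q$ are Euclidean seminorms. Equivalently, $Q(z)$ is the least squared norm of a circulation on $H$ that equals $z$ on $E$.

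A *chain* is a sequence $(e_1,K_1),\dots,(e_q,K_q)$ with $H'\subseteq K_1$ and $K_a\cup\{e_a\}\subseteq K_{a+1}$, where $K_{q+1}=H$. We require that $e_a\notin K_a$ and that its ends are connected in $K_a$. Let $\varrho=\varrho(H',H)$ be the maximum of $\sum_aR(e_a;K_a)$ over chains. Let $\nu=\nu(H',H)$ be the number of components of $H'$ minus the number of components of $H$.

**Lemma 2.1.** *For any graphs $H_0\subseteq\dots\subseteq H_s$,*

$$\sum_{j=1}^s\big(\varrho(H_{j-1},H_j)+\nu(H_{j-1},H_j)\big)\le Cn\log n.$$

**Lemma 2.2.** *Let $z\in\mathbb R^E$ and $J\subseteq E$. There is a balanced vector $u$ supported on $J$ such that $\lfloor z\rfloor\le z+u\le\lceil z\rceil$, $h(u)^2\le\varrho$, and $z+u$ has at most $\nu$ nonintegral entries in $J$. If $J=E$ and the net inflow of $z$ at every part is an integer, then $z+u$ is integral.*

**Lemma 2.3.** *Let $\ell\ge1$ be an integer and $d\in\mathbb Z_{\ge0}^E$. Consider either of the following cases.*

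- *(a) All $d_e\le2^\ell$, and the net inflow of $d$ at every part is divisible by $2^\ell$. Put $p=2^\ell$.*
- *(b) The vector $d$ is balanced and $\sum_ed_e\le2^\ell$. Put $p=2^{7\ell}$.*

*There are integer vectors $0=r_0\le r_1\le\dots\le r_p=d$ such that each $r_k-(k/p)d$ is balanced and*

$$Q\big(r_k-(k/p)d\big)\le C\big(|E|+\ell^4(\varrho+\nu)\big).$$

*In case (b), all increments $r_k-r_{k-1}$ are thin.*

**Lemma 2.4.** *Suppose that every edge of $E$ lies on a directed cycle of $E$ in the contracted graph. Let $\gamma$ be an $H$-thin vector on edges outside $H$. Let $\varphi$ be the vector on $H$ of least norm such that $\gamma+\varphi$ is a circulation. Then there is $\pi\in\{0,1\}^E$ such that $\gamma+\pi$ is $H'$-thin and $Q(\pi-\varphi|_E)\le\varrho$.*

The proofs are in Appendices A–D.

#### 2.2.3 Outline of the proof

The preferences may have many different orders of magnitude, and the errors made at these scales must not accumulate. Section 2.2.4 reduces the problem to a square matrix whose scales are widely separated.

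Section 2.2.5 schedules the edges from the rarest to the most frequent. At each stage, the new edges follow the counts that best compensate for the errors already made. The new error is then orthogonal to the old one. Its square costs a constant per new edge, plus a term that Lemma 2.1 controls over all stages together. Section 2.2.6 converts the counts into joint decisions and proves the lower bound.

#### 2.2.4 Reduction to separated square matrices

Discard the arms of popularity zero. Starting from single arms, merge two groups whenever their combined popularity is at most 1. At the end, any two groups have combined popularity above 1, so their number $n$ satisfies $M\le n<2M$.

Add $n-M$ dummy players, who fill the unused capacities of the groups in order. This creates at most $2n$ positive entries. We obtain a doubly stochastic matrix $x$ whose support $G$ has at most $F+M+2n$ edges. It suffices to find permutation matrices $\Pi_1,\Pi_2,\dots$ supported on $G$ with

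$$\Big\|\sum_{k\le t}\Pi_k-tx\Big\|^2\le C\big(|G|+n\log^5(2n)\big)\quad\text{for all }t.\tag{2.2}$$

Indeed, each player can distribute the turns received in a group among its arms by (T). If the error for the group is $z$ and an arm has share $p_i$ within the group, its error is at most $p_i|z|+1$. Since $\sum_ip_i^2\le1$, the total squared error is at most twice the left side of (2.2) plus $2(F+M)$. This gives (2.1). An arm of popularity 1 forms its own group and has no dummy entries, so a real player receives it in every round.

The case $n=1$ of (2.2) is trivial. For $n\ge2$, let $D$ be the least power of two with $D\ge C_0n^2$. The absolute constant $C_0\ge4$ is fixed below.

Call $x$ *separated* if it is a convex combination of at most $n^2$ permutation matrices that can be divided into nonempty classes $1,\dots,s$ as follows:

- weights in the same class differ by a factor of at most $D$;
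- each weight in class $j+1$ is at most $D^{-29}$ times each weight in class $j$.

Decompose $x$ by (B). Give a weight in $(D^{-q-1},D^{-q}]$ the label $q$, and collect the terms by their labels modulo 30. This expresses $x$ as a convex combination of at most 30 separated matrices supported on $G$.

Given schedules for these matrices, interleave them by (T). Each contributes its own error and a further error of norm at most $\sqrt n$. Hence it suffices to prove (2.2) for separated $x$.

#### 2.2.5 Induction

Let $H_j$ be the union of the supports of the permutations in classes $1,\dots,j$, so that $H_s=G$. For $j\ge2$, let $E_j,\varrho_j,\nu_j$ refer to the pair $H_{j-1}\subseteq H_j$. Let $\alpha_j$ be the smallest weight in class $j$, and let $P_j$ be the least power of two with $P_j\alpha_j\ge D$.

We have $P_j\alpha_j<2D$, and classes $j,\dots,s$ have total weight at most $n^2D\alpha_j$. Consequently,

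$$P_jx_e\ge D\ \ (e\in H_j),\qquad P_jx_e\le\tfrac12D^3\ \ (e\in E_j),\qquad P_1\le D^3,\qquad P_{j-1}\le\frac{P_j}{2D^{28}}.\tag{2.3}$$

Each $H_j$ contains a perfect matching. Its components therefore have equally many rows and columns, and the restriction of $x$ to $G\setminus H_j$ is $H_j$-balanced.

A *$j$-plan* is a right-continuous step function $U(t)$, for real $t\ge0$, with values on $G\setminus H_j$. We require that $U(0)=0$ and that all jumps are $H_j$-thin and occur at positive multiples of $P_j$. Let $Z_j(t)$ be the circulation on $G$ of least norm that equals $U(t)-tx$ outside $H_j$. It depends linearly on $(U(t),t)$ and is orthogonal to every circulation on $H_j$.

We prove by downward induction that there is a $j$-plan with

$$\|Z_j(t)\|^2\le C_1\sum_{k>j}\big(|E_k|+(\varrho_k+\nu_k)\log^4D\big)\quad\text{for all }t,\tag{2.4}$$

where $C_1$ does not depend on $C_0$. By Lemma 2.1, the right side is at most $B=C_2(|G|+n\log^5D)$, with $C_2$ also independent of $C_0$. Fix $C_0$ so large that $D\ge2\sqrt B+4$ for all $n\ge2$.

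For $j=s$, the plan is empty and $Z_s=0$. Suppose that a $j$-plan satisfying (2.4) is given, with $j\ge2$. Take $H'=H_{j-1}$, $H=H_j$ and $E=E_j$. We extend the plan by counts $U_E(t)$ that follow the target

$$a(t)=\big(tx+Z_j(t)\big)\big|_E.$$

The vector $U(t)+a(t)$ is $H'$-balanced. Hence $a(t)$ has integral net inflow at every part.

**At multiples of $P_j$.** Put $U_E(0)=a(0)=0$. At a positive multiple $t$ of $P_j$, round the left limit $a(t-)$ by Lemma 2.2. This gives an integer vector

$$U_E(t-)=a(t-)+u,\qquad Q(u)\le|E|+\varrho_j.$$

Let $\gamma$ be the jump of $U$ at $t$, possibly zero. Lemma 2.4 applies because the sum of the permutations in classes $1,\dots,j$ restricts to a positive balanced vector on $E$. Put $U_E(t)=U_E(t-)+\pi$. The extended jump $\gamma+\pi$ is $H'$-thin.

By linearity, $a(t)-a(t-)=\varphi|_E$. Thus $U_E-a$ is balanced on both sides of the jump, and there

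$$Q(U_E-a)\le4(|E|+\varrho_j).\tag{2.5}$$

On both sides, every entry of $U_E-tx|_E$ has absolute value at most $\sqrt B+2$.

**Between multiples of $P_j$.** Let $t_0$ and $t_1=t_0+P_j$ be consecutive multiples, and put $d=U_E(t_1-)-U_E(t_0)$. This vector is balanced because $U$ is constant on $[t_0,t_1)$. By (2.3) and the choice of $C_0$, we have $0\le d_e\le D^3$. Hence $\sum_ed_e\le D^4$.

Apply Lemma 2.3(b) with $\ell=4\log_2D$ and $p=D^{28}$. Add the increment $r_k-r_{k-1}$ to $U_E$ at time $t_0+(k-\frac12)P_j/p$, for $k=1,\dots,p$. By (2.3), these times are multiples of $P_{j-1}$. They are distinct from the old jump times, so we have constructed a $(j-1)$-plan.

**The new error.** The target $a$ is affine on $[t_0,t_1)$. Therefore $U_E(t)-a(t)$ is the sum of three vectors:

1. a convex combination of two vectors satisfying (2.5);
2. a vector $r_k-(k/p)d$;
3. a vector $\theta d$ with $|\theta|\le1/p$.

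Completing $d$ by an acyclic flow on $H'$ gives a circulation with entries of absolute value at most $D^4$. Thus $Q(\theta d)\le|E|$. The triangle inequality now gives

$$Q\big(U_E(t)-a(t)\big)\le C_1\big(|E|+(\varrho_j+\nu_j)\log^4D\big).$$

The circulations admissible in the definition of $Z_{j-1}(t)$ are exactly the vectors $Z_j(t)+v$, where $v$ is a circulation on $H_j$ equal to $U_E(t)-a(t)$ on $E$. By orthogonality,

$$\|Z_{j-1}(t)\|^2=\|Z_j(t)\|^2+Q\big(U_E(t)-a(t)\big).$$

This proves (2.4).

#### 2.2.6 Completion of the proof

Take the 1-plan, and now use the lemmas with $H'=\varnothing$ and $H=G$. In this case, balanced vectors are circulations.

At each multiple $t$ of $P_1$, round $tx+Z_1(t)$ by Lemma 2.2. The resulting integer matrix has all row and column sums equal to $t$. Its distance from $tx$ is at most $\sqrt B+\sqrt{|G|}$, and it is zero at $t=0$.

These matrices are nondecreasing in $t$. Outside $H_1$ they agree with the plan. On $H_1$, each increment is at least $D-2(\sqrt B+1)\ge0$.

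Apply Lemma 2.3(a), with $2^\ell=P_1\le D^3$, to the difference of two consecutive matrices. Each $r_k$ has row and column sums $k$, so the increments are permutation matrices. Lemma 2.1 gives $\varrho+\nu\le Cn\log n$. The squared deviation from linear interpolation is therefore at most $C(|G|+n\log^5D)$. Since $\log D\le C\log n$, this proves (2.2).

For the lower bound, every schedule satisfies

$$|W_{m,i}(t)-tX_{m,i}|^2\ge\pi^{-2}\sin^2(\pi tX_{m,i}),$$

because $W_{m,i}(t)$ is an integer. If $0<X_{m,i}<1$, the average of the right side over $t\le T$ tends to $1/(2\pi^2)$. Summing over the $F$ fractional entries completes the proof. ∎

### 2.3 Theorem 2

#### 2.3.1 Statement

**Theorem 2.2.** *For every preference profile with $M\le N$, there is a schedule such that*

$$L_{\min}\le L_t\le L_{\min}+\frac{CMN}{t^2}\quad\text{for all }t\ge1.$$

#### 2.3.2 Proof by projection

Let $\mathcal P$ be the polytope of nonnegative $M\times N$ matrices with row sums 1 and column sums at most 1. Let $X^*$ be its nearest point to $X$. The marginals of every lottery lie in $\mathcal P$, so $L_{\min}\ge\|X^*-X\|^2$.

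Apply Theorem 2.1 to $X^*$ and put $Y=W(t)/t$. The schedule respects zero entries and arms of popularity 1. Hence every defining inequality of $\mathcal P$ that is tight at $X^*$ is also tight at $Y$. It follows that $X^*\pm\delta(Y-X^*)\in\mathcal P$ for small $\delta>0$.

By the minimality of $X^*$, the vectors $Y-X^*$ and $X^*-X$ are orthogonal. Therefore

$$L_t=\|X^*-X\|^2+\|Y-X^*\|^2\le L_{\min}+CMN/t^2.$$

Finally, $L_t\ge L_{\min}$ because $L_t$ is itself the loss of a lottery. ∎

### 2.4 Theorem 3

Theorem 2.1 bounds the root mean square of the errors $W_{m,i}(t)-tX_{m,i}$ by an absolute constant. With spare capacity, every single error can be bounded independently of $M$ and $N$.

#### 2.4.1 Statement

**Theorem 2.3.** *Let $0<\varepsilon<1$. If $S_i\le1-\varepsilon$ for all $i$, there is a schedule with*

$$\Delta\le8\log_2(1/\varepsilon)+84.$$

*Conversely, for every such $\varepsilon$ there are $M$, $N$ and a profile with all $S_i\le1-\varepsilon$ for which every schedule has $\Delta\ge c\log(2/\varepsilon)$.*

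#### 2.4.2 Outline of the proof

We bisect the time axis and choose integer counts at each midpoint. To stop errors from accumulating, each player corrects the total counts of his or her less preferred arms. These corrections move turns between the two halves of an interval and may overload an arm. We distribute them so that, for each player and arm, their relative sizes over all bisections sum to at most $\varepsilon/4$. The spare capacity then absorbs them.

#### 2.4.3 Construction

Let $K$ be the least power of two with $K\ge512/\varepsilon$. It suffices to construct $T$ rounds for every sufficiently large power of two $T$. There are finitely many joint decisions, so a diagonal argument then gives an infinite schedule.

Fix a player and list the positive preferences as $x_1\ge\dots\ge x_r$. Counts of zero preference remain zero throughout. For $0\le k\le r$, *tail $k$* consists of arms $k+1,\dots,r$ in this list. Its total preference is $\tau_k=x_{k+1}+\dots+x_r$.

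Start with zero counts at time 0. At time $T$, use (R) to round $TX$ so that all entries and all tails are rounded up or down. We then bisect intervals of lengths $\lambda=T,T/2,\dots,2$.

Call tail $k\ge1$ *controlled* at length $\lambda$ if $\lambda\min(x_k,\tau_k)\ge K$. The controlled tails are $1,\dots,q$ for some $0\le q<r$. For the current interval, let $c_k$ be the increase in the count of tail $k$. Then $b_k=c_{k-1}-c_k$ is the increase for arm $k$. We maintain the following properties:

- all $b_k$ are nonnegative, and tail 0 has zero error at both ends;
- each controlled tail has error at most 1 in absolute value at both ends;
- $|c_k-\lambda\tau_k|\le4$ for every $k$.

At the midpoint, give tail $k$ the average of its end counts plus a shift $\sigma_k$. For $k\le q$, choose $\sigma_k$ to make its error zero. Thus $\sigma_0=0$ and $|\sigma_k|\le1$. For $k>q$, put

$$\sigma_k=\sigma_q\max\{2c_k/c_q-1,\,0\}.$$

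Here $c_q>0$, since $c_0=\lambda$ and $c_q\ge K-4$ when $q\ge1$. The provisional increases for arm $k$ in the two halves are $b_k/2\pm(\sigma_{k-1}-\sigma_k)$.

Define $g(y)=8/y$ for $y\ge K/4$ and $g(y)=0$ otherwise. Put $\beta_k(\lambda)=g(\lambda x_k)+g(\lambda\tau_{k-1})$. We claim that

$$|\sigma_{k-1}-\sigma_k|\le\beta_k(\lambda)\,b_k/2.\tag{2.6}$$

This is immediate when $q=0$, so assume $q\ge1$.

**[Case 1]** $k\le q$. The left side is at most 2, and $b_k\ge\lambda x_k-8\ge\lambda x_k/2$. The term $g(\lambda x_k)$ suffices.

**[Case 2]** $k>q$. Since $c_q\ge\lambda\tau_q/2$, the left side is at most $2b_k/c_q\le4b_k/(\lambda\tau_{k-1})$. It vanishes unless $c_{k-1}>c_q/2$. In that event $\lambda\tau_{k-1}\ge K/2-6\ge K/4$, so the term $g(\lambda\tau_{k-1})$ suffices.

Summing two geometric series over powers of two gives

$$\sum_\lambda\beta_k(\lambda)\le128/K\le\varepsilon/4.\tag{2.7}$$

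In particular, the provisional increases are nonnegative. Assign this player and arm the weight

$$\omega(\lambda)=\prod_{\lambda'\le\lambda}\big(1+\beta_k(\lambda')\big)\in[1,1+\varepsilon/2],$$

where $\lambda'$ runs over $1,2,4,\dots$.

Now round all players' provisional midpoint counts together by (R). The first laminar family consists of all single entries and all tails. For the second, order the players of each arm by decreasing $\omega(\lambda/2)$ and take all initial segments.

Each rounded count lies between its integer end counts. Tail 0 stays exact, and controlled tails have error at most 1. Every tail moves by at most 2 from the average of its end counts. Hence the third property holds in both halves, with bound $4/2+2=4$. Since the set of controlled tails only shrinks, all three properties persist.

#### 2.4.4 Verification of the absence of conflicts

For an arm and an interval of length $\lambda$, let $\Lambda$ be the sum over players of $\omega(\lambda)$ times the increase in their count of that arm. For large $T$, its initial value satisfies

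$$\Lambda\le(1+\varepsilon/2)\big((1-\varepsilon)T+M\big)\le(1-\varepsilon/2)T.$$

By (2.6), its provisional value in either half is at most $\Lambda/2$. Rounding changes each initial segment by at most 1. Summation by parts shows that it changes the weighted sum by at most the largest weight, which is less than 2. By induction,

$$\Lambda\le(1-\varepsilon/2)\lambda+4.$$

All weights are at least 1. Thus each arm is used at most $\lambda$ times in every interval of length $\lambda=K/2$.

At this and all shorter lengths, no tail is controlled and all shifts vanish. The total use of an arm is then split into the floor and ceiling of its half. Consequently, each arm is used at most once in an interval of length 1. Each player receives exactly one arm in such an interval because tail 0 is exact.

#### 2.4.5 Verification of the lag

Consider the count of an arm or tail with total preference $y>0$. Call a time *$y$-coarse* if it is $0$, $T$, or the midpoint of an interval with $\lambda y\ge K$. Suppose that the error is at most $A$ at all $y$-coarse times.

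Each further bisection increases this bound by at most 4. After at most $\log_2K$ further bisections, either every integer time has been reached or the intervals satisfy $\lambda y<1$. Inside such intervals, monotonicity allows at most one more unit of error. Hence the error is everywhere at most $A+\kappa$, where $\kappa=4\log_2K+1$.

At $x_k$-coarse times, tail $k-1$ has error at most 1. The same holds for tail $k$ if $\tau_k\ge x_k$ or $\tau_k=0$. If $0<\tau_k<x_k$, tail $k$ has error at most 1 at $\tau_k$-coarse times, and therefore at most $1+\kappa$ everywhere.

Thus arm $k$ has error at most $2+\kappa$ at $x_k$-coarse times. At all times its error is at most

$$2+2\kappa=8\log_2K+4\le8\log_2(1/\varepsilon)+84.$$

#### 2.4.6 The lower bound

Suppose that $\varepsilon\le1/8$ and put $M=\lfloor(2\varepsilon)^{-1/2}\rfloor$. Let $Y$ be the $M\times M$ doubly stochastic matrix whose nonzero entries are

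$$Y_{m,M}=\frac1M,\qquad Y_{m,m}=1-\frac mM\ \ (m<M),\qquad Y_{m,m-1}=\frac{m-1}M\ \ (m>1).$$

Give the players preferences $(1-\varepsilon)Y$ on these arms. Give each player one further, private arm with preference $\varepsilon$. All popularities are at most $1-\varepsilon$.

Consider a schedule of finite lag $\Delta$. The rounds that use an entry outside the support of $Y$ have upper density at most $M\varepsilon<1/M$. Hence some $M$ consecutive rounds use only entries in that support. Number these rounds $1,\dots,M$, and let $j_s$ be the player who receives arm $M$ in round $s$.

The support of $Y$ forces each player $m<j_s$ to take arm $m$, and each player $m>j_s$ to take arm $m-1$. Thus player $k<M$ receives arm $k$ exactly when $j_s>k$. For $t\le M$ and $0\le k\le M$, it follows that

$$|\#\{s\le t:j_s\le k\}-tk/M|\le2\Delta+\varepsilon M\le2\Delta+1.$$

Apply (S) to $u_s=(j_s-1)/M$ and take $k=\lceil yM\rceil$. This gives $2\Delta+2\ge c\log M$, which proves the claim for sufficiently small $\varepsilon$.

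For the remaining $\varepsilon$, take one player with uniform preferences over sufficiently many arms. The first round gives $\Delta\ge1/2$, which suffices after decreasing $c$. ∎

### 2.5 Conjecture

The two bounds of Theorem 2.1 do not match for very sparse profiles. Lemma 2.1 suggests the following statement, which we have not proved.

**Conjecture 2.1.** *The term $M\log^5(2M)$ in (2.1) can be replaced by $M\log(2M)$.*

## 3 Comparison with baselines

We assume throughout this section that all $S_i\le1$.

### 3.1 Baselines

*Independent draws* from any zero-loss lottery give $\mathbb EL_t=t^{-1}\sum_{m,i}X_{m,i}(1-X_{m,i})$.

*Even interleaving* applies (T) to the outcomes of a zero-loss lottery, in the spirit of [6]. By Carathéodory's theorem, $F+1$ outcomes suffice. Each lies within $\sqrt{2M}$ of $X$, so $t^2L_t\le2M(F+1)^2$.

*Steinitz ordering* uses the theorem of [9]: every finite zero-sum family in the Euclidean unit ball of $\mathbb R^d$ has an ordering whose partial sums have norm at most $C\sqrt d$. Applied to the centred outcomes of a rational lottery, it gives $t^2L_t\le CMF$. Compactness extends this to real profiles.

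### 3.2 Performance comparison

For $M=N=n$, the worst-case guarantees are as follows.

| Method | Loss after $t$ rounds |
|---|---|
| Independent draws, in expectation | $O(n/t)$ |
| Even interleaving | $O(n^5/t^2)$ |
| Steinitz ordering | $O(n^3/t^2)$ |
| Theorem 2.1 | $O(n^2/t^2)$, the optimal order |

## 4 Conclusion

We strengthened the zero-loss theorem for conflict-free joint decisions to a guarantee that holds after every round, for any number of players. The loss has the optimal worst-case order $MN/t^2$. When zero loss is impossible, the same bound applies to the excess over the minimum. With spare capacity $\varepsilon$ on every arm, the optimal lag bound that is uniform in the numbers of players and arms has order $\log(2/\varepsilon)$.

The preferences were fixed and known throughout, and we make no claim about the computational cost of the schedules. The sharp loss for very sparse profiles remains open.

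## Appendix A: Proof of Lemma 2.1

We use a determinant argument of the kind used for online leverage scores [15].

The terms $\nu$ sum to at most $2n$. Chains for consecutive pairs of graphs can be concatenated. It therefore suffices to bound $\sum_aR_a$ for one chain, where $R_a=R(e_a;K_a)$. Its length $q$ is at most $n^2$.

Choose a maximal forest of $K_1$ and extend it successively to maximal forests of $K_2,\dots,K_q$. The resulting forest $T$ contains no $e_a$. Fix a set $A$ of $k$ indices, and put $T_a=T\cup\{e_b:b\in A,\ b<a\}$.

Every edge of $T\setminus K_a$ is a bridge of $T_a$ that does not separate the ends of $e_a$. A unit flow between these ends in $T_a$ is therefore supported on $K_a$. Hence $R(e_a;T_a)\ge R_a$.

By Kirchhoff's formula, adding $e_a$ to $T_a$ multiplies the number of maximal forests by $1+R(e_a;T_a)$. The final graph has $|T|+k$ edges, and each maximal forest omits $k$ of them. Thus

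$$\prod_{a\in A}(1+R_a)\le\binom{2n+k}k.\tag{A.1}$$

For $k\le2n$, the right side is at most $(4\mathrm en/k)^k$. So the $k$th largest resistance is at most $4\mathrm en/k$, and the largest $2n$ resistances sum to $O(n\log n)$.

Any remaining resistance is at most $2\mathrm e$ and hence satisfies $R_a\le4\ln(1+R_a)$. Applying (A.1) to all indices bounds their sum by $8n\ln(2n+n^2)$. ∎

## Appendix B: Proof of Lemma 2.2

The procedure is a deterministic form of the Gram–Schmidt walk [16].

Start with $u=0$. Consider the graph formed by $H'$ and the edges of $J$ on which $z+u$ is nonintegral. Call such an edge of $J$ *free* if it lies on an undirected cycle of this graph. The set of free edges will only shrink.

While a free edge exists, choose one, $e$, as a pivot, and repeat the following step until it is no longer free. We call this a phase.

Let $K$ consist of $H'$ and the other free edges, and put $R=R(e;K)$. Let $v$ be the circulation with $v_e=1$ that returns through $K$ by the unit flow of least norm. Then $v|_E$ is balanced and $h(v|_E)^2\le R$. With $\theta=z_e+u_e-\lfloor z_e\rfloor$, the function

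$$\Psi=h(u)^2+R\,\theta(1-\theta)$$

is therefore concave as $u$ moves in direction $v|_E$.

The constraints $\lfloor z\rfloor\le z+u\le\lceil z\rceil$ cut out a bounded segment with the current point in its interior. Move to an endpoint at which $\Psi$ is no larger. At least one further entry becomes integral, so the procedure terminates.

Within a phase, $K$ shrinks and $R$ can only increase. Since $0\le\theta(1-\theta)\le1/4$, the phase increases $h(u)^2$ by at most a quarter of the last resistance used. The last pairs $(e,K)$ of the phases, read in reverse order, form a chain. Hence $h(u)^2\le\varrho/4$.

At the end, the nonintegral edges in $J$ form a forest in the contracted graph, so there are at most $\nu$ of them. Suppose that $J=E$ and all net inflows are integers. Then this forest can have no leaf, and it is empty. ∎

## Appendix C: Proof of Lemma 2.3

We construct $r(s)$ at dyadic points $s\in[0,1]$, starting with $r(0)=0$ and $r(1)=d$. Put $z(s)=r(s)-sd$. The required sequence will be $r_k=r(k/p)$.

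**The first $\ell$ bisections.** For $0\le b\le\ell$, let $J_b=\{e:2^b\le d_e<2^{b+1}\}$. Entries with $d_e=0$ remain zero. We maintain a decomposition

$$z(s)=\sum_by_b(s)+w(s)$$

into balanced vectors, with $y_b$ supported on $J_b$. All these vectors vanish at 0 and 1.

Consider an interval of length $2^{-q}$, where $0\le q<\ell$. At its midpoint, proceed as follows.

1. Set $w$ to the average of its end values. Set $y_b=0$ if $b\ge q+3$, and to the average of its end values otherwise. This defines a provisional value of $r$.
2. For each $b$, apply Lemma 2.2 to the current $r$ with $J=J_b$, and add the correction to $y_b$.
3. Apply Lemma 2.2 with $J=E$, and add the correction to $w$.

The net inflows of $sd$ are integers, so the result is integral. Each entry is the floor or ceiling of its provisional value. The correction in step 3 has at most $(\ell+1)\nu$ nonzero entries, each of absolute value at most 1.

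We check monotonicity. Each entry of $w$ changes by at most 2 across an interval, because bisection halves this change and adds at most 1. If $e\in J_b$ and $b\ge q+3$, then $y_b$ was reset at all earlier bisections. Its entries therefore have absolute value at most 1 at both ends. The provisional increase of $r_e$ in either half is at least

$$2^{-q-1}d_e-1-1\ge2.$$

For all other edges, the provisional value is the average of the end values. In both cases, rounding keeps the value between the integer end values.

By the triangle inequality, all points constructed so far satisfy

$$h(z)\le\ell(\ell+2)\sqrt\varrho,\qquad\|w\|^2\le\ell^2(\ell+1)\nu.\tag{C.1}$$

**The remaining bisections in case (b).** Let $\delta$ be the increment of $r$ across an interval. It is nonnegative, integral and balanced. Call a part *crowded* if its inflow under $\delta$ is at least 2, and let $\mu$ be the total inflow into crowded parts.

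Decompose $\delta$ into simple directed cycles of the contracted graph. Each contributes at most $\mu/2$ to this total, because there are at most $\mu/2$ crowded parts. We can therefore group the cycles as $\delta=\delta'+\delta''$, with each group contributing at least $\mu/4$.

Round $\delta'/2$ and $\delta''/2$ by Lemma 2.2. This gives balanced, nonnegative integer vectors $\delta'/2\pm u'$ and $\delta''/2\pm u''$. Give the left half the piece of $\delta'$ with the larger contribution and the piece of $\delta''$ with the smaller contribution. Give the right half the other two pieces.

Each half receives a contribution of at least $\mu/8$, so the new value of $\mu$ in each half is at most $7\mu/8$. The bound on $h(z)$ increases by at most $2\sqrt\varrho$. After $6\ell$ such bisections,

$$\mu\le2^\ell(7/8)^{6\ell}<1.$$

All increments are then thin, and $h(z)^2\le C\ell^4\varrho$.

**The norm on $E$.** Fix a constructed point $s$ and an index $b$. Let $s'\le s\le s''$ be consecutive points of the grid of mesh $2^{-\max(b-2,0)}$. At both points, the entries of $y_b$ have absolute value at most 1. For $e\in J_b$, we also have $(s''-s')d_e\le8$. Monotonicity gives

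$$|z_e(s)|\le9+|w_e(s')|+|w_e(s'')|.$$

Squaring, summing over $e$ and $b$, and using (C.1), we obtain

$$\|z(s)\|^2\le243|E|+6\ell^2(\ell+1)^2\nu.$$

Together with the bound on $h(z)$, this proves the lemma. ∎

## Appendix D: Proof of Lemma 2.4

In each component of $H$ that $\gamma$ meets, it enters at one vertex and leaves at one vertex. By hypothesis, the parts in this component are strongly connected by $E$. Choose a simple directed path from the part of entry to the part of exit, empty if these parts coincide. Let $\pi$ be the indicator of all these paths. Then $\gamma+\pi$ is $H'$-thin.

Extend the paths to a maximal forest of $E$ in the contracted graph, and let $K_1$ be its union with $H'$. Add the remaining edges $e_1,\dots,e_q$ of $E$ one at a time, obtaining $K_2,\dots,K_{q+1}=H$. This is a chain.

Let $\varphi_a$ be the vector on $K_a$ of least norm such that $\gamma+\varphi_a$ is a circulation. Flows on a forest are determined by their net inflows, so $\varphi_1|_E=\pi$. Also $\varphi_{q+1}=\varphi$.

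Let $f_a$ be the unit flow of least norm in $K_a$ that completes $e_a$ to a circulation $v_a$, and put $R_a=\|f_a\|^2$. Both $v_a$ and $\varphi_a$ are orthogonal to all circulations on $K_a$. Hence $\varphi_{a+1}$ is obtained from $\varphi_a$ by subtracting its projection on $v_a$, and

$$\|\varphi_a\|^2-\|\varphi_{a+1}\|^2=\frac{\langle\varphi_a,f_a\rangle^2}{1+R_a}.$$

On the component containing $e_a$, the vector $\varphi_a$ is either zero or a unit flow between two vertices. The inner product is therefore zero or a difference of two values of the electrical potential of $f_a$. By the maximum principle, its absolute value is at most $R_a$.

Finally, $\varphi_1-\varphi$ is a circulation on $H$ and is therefore orthogonal to $\varphi$. We conclude that

$$Q(\pi-\varphi|_E)\le\|\varphi_1-\varphi\|^2=\|\varphi_1\|^2-\|\varphi\|^2\le\sum_aR_a\le\varrho.\qquad∎$$
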